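\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Moment Generating Function of the AoI in a Two-Source System: A First-Step Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a status update system in which two independent Poisson sources share an exponential server and each source has at most one packet in the system. Moltafet, Leinonen, and Codreanu used stochastic hybrid systems to find the moment generating function (MGF) of the age of information (AoI) in this system under a self-preemptive and a non-preemptive policy. We give a short elementary proof of both results. The stationary AoI is distributed as the time needed to deliver a packet that has not yet been generated. Conditioning on the first event gives five scalar equations for the MGF of this time. They cover both policies and are solved by substitution. The proof also gives the exact range in which the MGF is finite, and it corrects three misprints in the arXiv version of the original formulas.
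\end{abstract}

\section{Introduction}
A sink that monitors a physical process through status updates needs its latest update to be recent. The age of information (AoI) quantifies this need \cite{KYG,YK}: it is the process $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the latest update received by time $t$. Its moment generating function (MGF) describes the fluctuations of the age as well as its average.

The stochastic hybrid systems (SHS) technique was developed for the average AoI in \cite{YK} and for the MGF in \cite{Yates}. Moltafet, Leinonen, and Codreanu applied it to two sources with source-aware packet management. They obtained the average AoI in \cite{MLCavg}, and the MGF under the \emph{self-preemptive} and \emph{non-preemptive} policies in \cite{MLC}. For each policy, the proof in \cite{MLC} solves a linear system with fifteen unknowns. It also relies on the convergence theorem of \cite{Yates}, whose hypothesis is checked through a second linear system solved in \cite{MLCavg}. We know of no other derivation of these two formulas. Related multi-source models have been analyzed with Markov fluid queues \cite{GA} and absorbing Markov chains \cite{AG,AU}. Those methods follow a tagged packet from its generation, through its delivery or loss, to the next delivery, and they yield matrix-exponential distributions.

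In this letter, we prove both theorems of \cite{MLC} without tracking any age variable or tagged packet. We start from a known observation: the AoI exceeds $x$ exactly when no packet generated in the last $x$ time units has been delivered. This observation underlies the analysis of periodic updates in \cite{CAG}. In \cite[Eq.~(12)]{Par} it is used, in the form we need, to find the average AoI of parallel servers. A similar identification of age with a passage time is made for gossip networks in \cite{MM,MU}. Our contribution is to show that it reduces both theorems of \cite{MLC} to one first-step calculation on the five occupancy states, which we carry out in full. We use only basic facts about Poisson processes and finite Markov chains.

\section{System Model}
Sources 1 and 2 generate time-stamped packets as independent Poisson processes of rates $\lambda_1,\lambda_2>0$. One server delivers the packets to a sink, with independent exponential service times of rate $\mu>0$. By memorylessness, we may assume that a busy server completes a service at each point of an independent Poisson process of rate $\mu$. We call these points \emph{ticks}. The loads are $\rho_c=\lambda_c/\mu$, $c\in\{1,2\}$, and $\rho=\rho_1+\rho_2$.

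Let $\Delta_1(t)$ be the AoI of source 1. The system starts at time $0$ from an arbitrary fixed configuration. The quantity of interest is
\[
M_{\Delta_1}(s)=\lim_{t\to\infty}\mathbb{E}\big[e^{s\Delta_1(t)}\big].
\]
We will see that this limit exists and is the MGF of the stationary AoI.

\subsection{Packet Management Policies}
Each source has at most one packet in the system. An arrival whose source has no packet in the system enters the server if it is idle, and waits otherwise. An arrival that finds a packet of its own source waiting takes the place of that packet. An arrival that finds a packet of its own source in service takes its place under the self-preemptive policy, and is discarded under the non-preemptive policy.

\subsection{Summary of the Main Results}
We state the results for source 1; exchanging $\rho_1$ and $\rho_2$ gives those for source 2. Throughout,
\[
\bar s=\frac{s}{\mu},\qquad u=1-\bar s,\qquad p=u+\rho_1,\qquad r=p+\rho_2,\qquad Z=2\rho_1\rho_2+\rho+1.
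\]

\begin{theorem}\label{thm1}
Under the self-preemptive policy, for $s<\min\{\lambda_1,\mu\}$,
\begin{equation}\label{main}
M_{\Delta_1}(s)=\frac{\rho_1}{(\rho_1-\bar s)(1-\bar s)^2}\left[1-\frac{\bar s\,D(\bar s)}{Z}\right],
\end{equation}
where
\begin{equation}\label{Dsp}
D(\bar s)=1+\frac{\rho_1(p-1)}{pr}+\frac{\rho_1(r+\rho_2p)\big(1+(p-1)r\big)}{p^2r}.
\end{equation}
For $s\ge\min\{\lambda_1,\mu\}$, the MGF is infinite.
\end{theorem}
\begin{proof}
See Section~\ref{secSP}.
\end{proof}

\begin{theorem}\label{thm2}
Under the non-preemptive policy, for $s<\min\{\lambda_1,\mu\}$, formula \eqref{main} holds with
\begin{equation}\label{Dnp}
D(\bar s)=1+\frac{\rho_1(p-1)}{p(u+\rho_2)}-\frac{\rho_1(r+\rho_2p)(r-1)}{upr}.
\end{equation}
For $s\ge\min\{\lambda_1,\mu\}$, the MGF is infinite.
\end{theorem}
\begin{proof}
See Section~\ref{secNP}.
\end{proof}

\begin{rem}\label{misprints}
These are Theorems 1 and 2 of \cite{MLC} in a more compact form. The appendices expand them into the polynomial form used there. The result agrees term by term with the arXiv version of \cite{MLC}, apart from three misprints in that version:
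\begin{enumerate}
\item in its Eq.~(1), the factor $(1+\rho-\bar s)^2$ should be $1+\rho-\bar s$;
\item in its Eq.~(2), the denominator lacks a factor $1+\rho_2-\bar s$;
\item the last term of its $\bar\gamma_2$ should be $3(1-\bar s)^3$.
\end{enumerate}
The uncorrected expressions cannot be MGFs: at $\rho_1=\rho_2=1$ and $s=0$, they equal $1/3$ and $29/15$ rather than $1$.
\end{rem}

\section{The First-Passage Technique to Calculate the MGF}
As in \cite{MLC}, the occupancy $q(t)$ takes values in $\mathcal Q=\{00,01,02,21,12\}$. The first digit is the source of the waiting packet, the second is the source of the packet in service, and $0$ marks an empty place. Replacing or discarding a packet leaves the occupancy unchanged. Hence $q(t)$ is the same irreducible Markov chain under both policies, with transitions
\[
00\underset{\mu}{\overset{\lambda_1}{\rightleftarrows}}01,\qquad
00\underset{\mu}{\overset{\lambda_2}{\rightleftarrows}}02,\qquad
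01\xrightarrow{\lambda_2}21\xrightarrow{\mu}02\xrightarrow{\lambda_1}12\xrightarrow{\mu}01.
\]
Its stationary distribution is
\begin{equation}\label{pi}
(\pi_{00},\pi_{01},\pi_{02},\pi_{21},\pi_{12})=\frac1Z\,(1,\ \rho_1,\ \rho_2,\ \rho_1\rho_2,\ \rho_1\rho_2),
\end{equation}
because these weights make the probability flow constant around each of the three displayed cycles.

Call a source 1 packet \emph{new} if it is generated after time $0$, and let $T$ be the first time a new packet is delivered. The policies ignore time stamps, so the law of $T$ depends on the initial configuration only through $q(0)$. We write $\Pr_q$ and $\mathbb E_q$ when $q(0)=q$, and put $m_q=\mathbb E_q[e^{sT}]$.

\begin{lemma}\label{lem}
Under either policy, if $s<\min\{\lambda_1,\mu\}$, then every $m_q$ is finite and
\begin{equation}\label{avg}
M_{\Delta_1}(s)=\sum_{q\in\mathcal Q}\pi_qm_q.
\end{equation}
Otherwise $M_{\Delta_1}(s)=\infty$.
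\end{lemma}
\begin{proof}
Wait for two ticks, then for a source 1 arrival, and then for two more ticks. The first two ticks clear any packets present at time $0$. Just after the arrival, the system therefore holds a new packet, and the last two ticks deliver it or a replacement. Thus $T$ is at most a sum of five independent exponential times with rates $\lambda_1$ or $\mu$. On the other hand, $T$ is at least the time needed for a source 1 arrival followed by a tick. So $m_q<\infty$ if and only if $s<\min\{\lambda_1,\mu\}$.

Source 1 packets are delivered in the order of their generation. Hence, for $0\le x<t$, we have $\Delta_1(t)>x$ exactly when no source 1 packet generated in $[t-x,t]$ is delivered by time $t$. The Markov property at time $t-x$ gives
\begin{equation}\label{tail}
\Pr(\Delta_1(t)>x)=\sum_{q}\Pr\big(q(t-x)=q\big)\,{\Pr}_q(T>x)\ \xrightarrow[t\to\infty]{}\ \sum_q\pi_q\,{\Pr}_q(T>x).
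\end{equation}
So the stationary AoI has the law of $T$ with $q(0)$ drawn from $\pi$.

It remains to let $t\to\infty$ in $\mathbb E[e^{s\Delta_1(t)}]=1+s\int_0^\infty e^{sx}\Pr(\Delta_1(t)>x)\,\mathrm dx$. Choose $K$ so that the initial time stamps lie in $[-K,0]$. Then $\Pr(\Delta_1(t)>x+K)\le\sum_q\Pr_q(T>x)$ for all $x\ge0$: this follows from \eqref{tail} if $x<t$, and the left side is zero if $x\ge t$. Dominated convergence gives \eqref{avg} when the $m_q$ are finite, and Fatou's lemma gives $M_{\Delta_1}(s)=\infty$ when they are not.
\end{proof}

\section{AoI Analysis Using the First-Passage Technique}
By Lemma~\ref{lem}, it suffices to compute the $m_q$ for $s<\min\{\lambda_1,\mu\}$. Choose the time unit so that $\mu=1$; then $\lambda_c=\rho_c$ and $s=\bar s$. Formula \eqref{main} is trivial at $s=0$, so let $s\ne0$. Put $\theta=1$ for the self-preemptive policy and $\theta=0$ for the non-preemptive policy, and let $v=u+\theta\rho_1$.

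A new packet can only be replaced by another new packet. Once one is in service, $T$ occurs at the next tick, so the remaining time has MGF $1/u$. Once one is waiting, $T$ occurs at the second tick, and the MGF is $1/u^2$. A source 1 arrival enters service in state $00$ and waits in states $02$ and $12$. In states $01$ and $21$, it enters service if $\theta=1$ and has no effect if $\theta=0$.

Now condition on the first event that changes the occupancy or brings in a new packet. If these events have rates $\nu_i$ and leave remaining times with MGFs $g_i$, then $(\sum_i\nu_i-s)\,m_q=\sum_i\nu_ig_i$. This gives the five equations on the left below. Those on the right are the same equations after the substitution
\[
m_q=G\,(1-s\,d_q),\qquad G=\frac{\rho_1}{(\rho_1-s)u^2},
\]
for which $\rho_1/u=G(\rho_1-sp)$ and $\rho_1/u^2=G(p-1)$:
\begin{align}
(r-1)\,m_{00}&=\rho_1/u+\rho_2m_{02}, & (r-1)\,d_{00}&=p-1+\rho_2d_{02},\label{e00}\\
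p\,m_{02}&=\rho_1/u^2+m_{00}, & p\,d_{02}&=d_{00},\label{e02}\\
v\,m_{21}&=\theta\rho_1/u+m_{02}, & v\,d_{21}&=\theta p-1+d_{02},\label{e21}\\
(v+\rho_2)\,m_{01}&=\theta\rho_1/u+m_{00}+\rho_2m_{21}, & (v+\rho_2)\,d_{01}&=\theta p-1+d_{00}+\rho_2d_{21},\label{e01}\\
p\,m_{12}&=\rho_1/u^2+m_{01}, & p\,d_{12}&=d_{01}.\label{e12}
\end{align}
Since $r=p+\rho_2$, inserting \eqref{e02} into \eqref{e00} gives $r(p-1)d_{02}=p-1$, where $p-1=\rho_1-s>0$. Next we use \eqref{e21}, and then we subtract \eqref{e21} from \eqref{e01}. We obtain
\begin{equation}\label{sol}
d_{02}=\frac1r,\qquad d_{00}=\frac pr,\qquad d_{21}=\frac{1+(\theta p-1)r}{vr},\qquad d_{01}-d_{21}=\frac{p-1}{r(v+\rho_2)}.
\end{equation}
By \eqref{pi} and \eqref{avg}, $M_{\Delta_1}(s)=G(1-sD/Z)$, which is \eqref{main}, with
\begin{align}
D&=(d_{00}+\rho_2d_{02})+\rho_1(d_{01}+\rho_2d_{12})+\rho_1\rho_2d_{21}
=1+\frac{\rho_1r}{p}\,d_{01}+\rho_1\rho_2d_{21}\nonumber\\
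&=1+\frac{\rho_1(p-1)}{p(v+\rho_2)}+\frac{\rho_1(r+\rho_2p)\big(1+(\theta p-1)r\big)}{vpr}.\label{D}
\end{align}
Here we used \eqref{e12} and \eqref{sol}.

\subsection{MGF of the AoI Under the Self-Preemptive Policy}\label{secSP}
For $\theta=1$ we have $v=p$ and $v+\rho_2=r$, so \eqref{D} is \eqref{Dsp}. This proves Theorem~\ref{thm1}.

\subsection{MGF of the AoI Under the Non-Preemptive Policy}\label{secNP}
For $\theta=0$ we have $v=u$, so \eqref{D} is \eqref{Dnp}. This proves Theorem~\ref{thm2}.

\section{First and Second Moments of the AoI}
Let $\Delta_1^{(i)}$ be the $i$th moment of the stationary AoI of source 1. Differentiating \eqref{main} at $s=0$ gives, for either policy,
\begin{align*}
\Delta_1^{(1)}&=\frac1\mu\left[2+\frac1{\rho_1}-\frac{D(0)}{Z}\right],\\
\Delta_1^{(2)}&=\frac2{\mu^2}\left[3+\frac2{\rho_1}+\frac1{\rho_1^2}-\frac{(2+1/\rho_1)D(0)+D'(0)}{Z}\right].
\end{align*}
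As a check, take $\lambda_1=\lambda_2=\mu=1$. Then $Z=5$, and $D(0)$ equals $17/6$ under the self-preemptive policy and $-5/12$ under the non-preemptive policy. The resulting average ages, $73/30$ and $37/12$, agree with \cite[Theorems~2 and~3]{MLCavg}.

\section{Conclusion}
For two Poisson sources sharing an exponential server, we rederived the MGF of the AoI under the self-preemptive and non-preemptive policies of \cite{MLC}. Once the AoI is read as the time to the first delivery of a new packet, both formulas follow from the same five first-step equations.

\appendices
\section{Expanded Form for the Self-Preemptive Policy}
The appendices serve only to compare our formulas with those of \cite{MLC}. We write $a=\rho_1$ and $b=\rho_2$, so that $r=p+b$ and $Z-\bar s=p+(1+2a)b$. Clearing denominators in \eqref{main} and \eqref{Dsp} gives
\[
M_{\Delta_1}(s)=\frac{\rho_1}{Z}\cdot\frac{N}{(\rho_1-\bar s)(1-\bar s)^2(1+\rho_1-\bar s)^2(1+\rho-\bar s)},
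\]
where
\begin{align*}
N&=p^2r(Z-\bar s)-\bar sa\big[p(p-1)+(r+bp)(1+(p-1)r)\big]\\
&=p^2r(Z-\bar s)-\bar sa\big[p^3+b(p^3+p^2-p+1)+b^2(p^2-1)\big]\\
&=(1+a)up^3+b\big[(2+a+au)p^3-\bar sa(p^2-p+1)\big]+b^2\big[(1+a+au)p^2+\bar sa\big].
\end{align*}
With $p=u+a$ and $\bar s=1-u$, we get $N=b^2u^2+2bu^3+u^4+\sum_{k=1}^4a^k\gamma_k$, where
\begin{align*}
\gamma_1&=b^2(u^3+u^2+u+1)+b(u^4+2u^3+4u^2+2u-1)+u^3(u+3)\\
&=b^2(4-6\bar s+4\bar s^2-\bar s^3)+b(8-20\bar s+16\bar s^2-6\bar s^3+\bar s^4)+(1-\bar s)^3(4-\bar s),\\
\gamma_2&=b^2(2u^2+2u+1)+b(3u^3+5u^2+3u+1)+3u^2(u+1)\\
&=b^2(5-6\bar s+2\bar s^2)+b(12-22\bar s+14\bar s^2-3\bar s^3)+3(1-\bar s)^2(2-\bar s),\\
\gamma_3&=b^2(u+1)+b(3u^2+4u+1)+3u^2+u\\
&=b^2(2-\bar s)+b(8-10\bar s+3\bar s^2)+3\bar s^2-7\bar s+4,\\
\gamma_4&=b(u+1)+u=b(2-\bar s)+1-\bar s.
\end{align*}
This is \cite[Theorem~1]{MLC} with the first correction in Remark~\ref{misprints}.

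\section{Expanded Form for the Non-Preemptive Policy}
In the same notation, \eqref{main} and \eqref{Dnp} give
\[
M_{\Delta_1}(s)=\frac{\rho_1}{Z}\cdot\frac{\bar N}{(\rho_1-\bar s)(1-\bar s)^3(1+\rho_1-\bar s)(1+\rho_2-\bar s)(1+\rho-\bar s)},
\]
where
\begin{align*}
\bar N&=upr(u+b)(Z-\bar s)+\bar sa\big[(u+b)(r+bp)(r-1)-ur(p-1)\big]\\
&=u^2p^3+b\big[up^2(p+2u+2au)+\bar sap(up+p-1)\big]\\
&\quad+b^2\big[up\big(p+(u+p)(1+2a)\big)+\bar sa(p^2+p-1+u+up)\big]\\
&\quad+b^3\big[up(1+2a)+\bar sa(1+p)\big].
\end{align*}
With $p=u+a$ and $\bar s=1-u$, we get $\bar N=b^3u^2+3b^2u^3+3bu^4+u^5+\sum_{k=1}^3a^k\bar\gamma_k$, where
\begin{align*}
\bar\gamma_1&=b^3(u^2+u+1)+b^2(2u^3+5u^2+3u-1)+b(u^4+7u^3+2u^2-u)+3u^4\\
&=b^3(3-3\bar s+\bar s^2)+b^2(9-19\bar s+11\bar s^2-2\bar s^3)\\
&\quad+b(9-28\bar s+29\bar s^2-11\bar s^3+\bar s^4)+3(1-\bar s)^4,\\
\bar\gamma_2&=b^3(u+1)+b^2(3u^2+4u+1)+b(2u^3+5u^2+3u-1)+3u^3\\
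&=b^3(2-\bar s)+b^2(8-10\bar s+3\bar s^2)+b(9-19\bar s+11\bar s^2-2\bar s^3)+3(1-\bar s)^3,\\
\bar\gamma_3&=b^2(u+1)+b(u^2+u+1)+u^2=b^2(2-\bar s)+b(3-3\bar s+\bar s^2)+(1-\bar s)^2.
\end{align*}
This is \cite[Theorem~2]{MLC} with the other two corrections in Remark~\ref{misprints}.

\end{document}
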